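# On the Cut-Set Bound for Secure Single-Source Multiple Unicast with Unequal Edge Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends independent messages to $m$ destinations over a directed acyclic network with $N$ edges of arbitrary capacities. The messages must be perfectly hidden from an adversary who observes any $k$ edges, and only the source generates randomness. We study how much of the cut-set outer bound is achievable, for any topology and any $m$. If capacities never increase along a directed path, the whole bound is achievable for every $k$. For arbitrary capacities and $k=1$, half of the bound is achievable, and this constant is optimal. For arbitrary capacities and any $k$, a fraction $1/((k+2)\log_2 (4N))$ is achievable. The logarithm is necessary: for every fixed $k\ge2$, there are networks in which only a fraction $O(1/\log N)$ is achievable.

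## I. Introduction

The links of a communication network often differ in rate by orders of magnitude. Without an adversary this causes no difficulty, because a fast link behaves like several slow links in parallel. A wiretapper breaks this equivalence, since a single tap reveals everything that the link carries. Secure capacity results for unit-capacity networks therefore do not extend automatically to other networks.

We consider an acyclic network in which one source holds an independent message for each of $m$ destinations. An eavesdropper observes an unknown set of at most $k$ edges, and the source is the only node with randomness. Agarwal, Cardone and Fragouli [1] proved that the cut-set bound is the secure capacity region when the edges have unit capacity, the network is *separable*, and either $k=1$ or $m=3$. They also covered networks that satisfy an additional min-cut condition.

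This paper allows any acyclic topology, any $m$ and any edge capacities. The cut-set bound is then no longer always achievable. We call the *gap* of a network the factor by which the cut-set region must be shrunk to fit inside the secure capacity region. We prove the following.

1. If capacities never increase along a directed path, the gap is $1$ for all $k$ and $m$ (Theorem 2). This gives the secure capacity region of two-layer networks with arbitrary capacities, and contains the capacity results of [1].
2. For $k=1$, the gap is at most $2$, and no smaller constant holds for all networks. In addition, the cut-set bound is exact for every rate tuple whose double could be carried without secrecy (Theorem 3).
3. For every $k$, a network with $N$ edges has gap at most $(k+2)\log_2(4N)$ (Theorem 4).
4. For every $k\ge2$, some network with at most $N$ edges has gap at least $\frac k4\lfloor\log_{2k-2}(N/5)\rfloor$ (Theorem 5).

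Thus the worst-case gap is $2$ for one wiretapped edge and $\Theta(\log N)$ for any larger fixed number. When $k$ also grows, a factor of order $\log k$ remains between the last two bounds. We do not optimize the field size or the complexity of the code construction.

**Related Work.** Cai and Yeung [3] found the secure multicast capacity of unit-capacity networks. For private messages and unit capacities, the case of two destinations was solved by Khisti, Silva and Kschischang [4] and by Agarwal et al. [2], and [1] went beyond two destinations.

The closest work on unequal capacities is that of Cui, Ho and Kliewer [5], who considered one destination. They proved the cut-set bound, showed that it is not always achievable, proved that computing the secure capacity is NP-hard, and gave achievable rates through linear programs. With randomness at the relays, even unit capacities and $k=1$ lead to a problem as hard as general multiple unicast [6].

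For $m=1$, a gap of at most $k+1$ follows from secret sharing over the multiroute flows of Kishimoto [7]; see also [8]. Time sharing then gives $(k+1)m$. We are not aware of an earlier guarantee for arbitrary capacities that avoids this linear loss in $m$.

Our scheme uses known tools: coset coding on top of a linear network code [4], [9], generic coding coefficients [10], and Rado's theorem [11]. With one layer and one destination, it is the key-cancelation strategy of [5]. Truncating capacities is the basic device of [7], and uncrossing tight cuts in a minimal network is a classical method [12]. What is new here is the analysis of this scheme against the cut-set bound, the joint decoding of layers at all scales, and the logarithmic lower bound.

**Paper Organization.** Section II formulates the problem. Section III describes the scheme. Section IV gives its rate region and treats non-increasing capacities. Sections V and VI treat arbitrary capacities, for $k=1$ and for general $k$, respectively.

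## II. System Model and Problem Formulation

**Notation:** We write $[m]=\{1,\dots,m\}$ and $[x]^+=\max\{x,0\}$. For a vector $h$ and an index set $\mathcal F$, we write $h(\mathcal F)=\sum_{e\in\mathcal F}h_e$. Vector inequalities hold entrywise. A prime power $q$ is fixed, and entropies are in base $q$.

The network is a directed acyclic graph $(\mathcal V,\mathcal E)$ with $N$ edges, where parallel edges are allowed. Edge $e$ has capacity $c_e>0$. The source $S$ has no incoming edges, and $D_1,\dots,D_m$ are distinct nodes other than $S$. For $\mathcal A\subseteq[m]$, let $\mathcal I_{\mathcal A}$ be the set of edges that enter the nodes $D_i$, $i\in\mathcal A$.

**Definition 1 (Secure Capacity Region).** In a code of length $n$, edge $e$ carries $X_e\in\mathbb F_q^{\lfloor nc_e\rfloor}$. If $e$ leaves $S$, then $X_e$ is a function of the independent messages $W_1,\dots,W_m$ and of the source randomness $\Theta$. Otherwise, $X_e$ is a function of the symbols entering $\mathrm{tail}(e)$. We require that

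- each $W_i$ is a function of the symbols entering $D_i$;
- $I(W_{[m]};X_{\mathcal Z})=0$ for every $\mathcal Z\subseteq\mathcal E$ with $|\mathcal Z|\le k$.

The rates are $R_i=H(W_i)/n$. The secure capacity region $\mathcal R_k$ is the closure of the set of rate tuples of such codes.

**Definition 2 (Cuts).** An edge set $\mathcal C$ is a *cut for* an edge set $\mathcal F$ if every path that starts at $S$ and whose last edge lies in $\mathcal F$ contains an edge of $\mathcal C$. For edge weights $h\ge0$, let $\mu_h(\mathcal F)$ be the minimum of $h(\mathcal C)$ over all cuts for $\mathcal F$.

The function $\mu_h$ is non-decreasing in $\mathcal F$. Since $\mathcal F$ is a cut for itself, $\mu_h(\mathcal F)\le h(\mathcal F)$.

**Definition 3 (Cut-Set Region and Gap).** Let
$$M^{(k)}_{\mathcal A}=\min\{c(\mathcal C\setminus\mathcal Z):\ \mathcal C\text{ is a cut for }\mathcal I_{\mathcal A},\ |\mathcal Z|\le k\},$$
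$$\mathcal P_k=\{R\ge0:\ R(\mathcal A)\le M^{(k)}_{\mathcal A}\ \ \forall\mathcal A\subseteq[m]\}.$$
The *gap* of the network is the infimum of all $\gamma\ge1$ such that $\gamma^{-1}\mathcal P_k\subseteq\mathcal R_k$.

**Remark 1.** By the max-flow min-cut theorem, $\mathcal P_0$ is the capacity region without secrecy. For unit capacities, $M^{(k)}_{\mathcal A}=[M^{(0)}_{\mathcal A}-k]^+$, so $\mathcal P_k$ is the outer bound of [1], [2].

**Remark 2.** We always have $\mathcal R_k\subseteq\mathcal P_k$, by the argument of [2], [5]. Indeed, if $\mathcal C$ is a cut for $\mathcal F$, induction in topological order shows that $X_{\mathcal F}$ is a function of $X_{\mathcal C}$. Hence, for a cut $\mathcal C$ for $\mathcal I_{\mathcal A}$ and for $|\mathcal Z|\le k$,
$$nR(\mathcal A)=H(W_{\mathcal A}|X_{\mathcal Z})\le H(X_{\mathcal C}|X_{\mathcal Z})\le n\,c(\mathcal C\setminus\mathcal Z).$$

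## III. Secure Transmission Scheme

The scheme divides the capacities among finitely many *layers*. These are weight vectors $h^1,\dots,h^J\ge0$ with $\sum_jh^j\le c$. We describe the scheme for integer weights and rates, over a large extension $\mathbb F$ of $\mathbb F_q$.

**Relays.** In layer $j$, edge $e$ is treated as $h^j_e$ parallel links, each carrying one symbol of $\mathbb F$. The links leaving $S$, over all layers, carry the coordinates of a vector $x$. Every other link carries a linear combination of the links *of the same layer* that enter its tail. Thus $X_{\mathcal F}=G_{\mathcal F}x$ for some matrix $G_{\mathcal F}$, whose row space we denote by $V_{\mathcal F}$.

**Destinations.** Destination $D_i$ selects $R_i$ decoding vectors from $V_{\mathcal I_{\{i\}}}$. These vectors combine symbols *from all layers*. Let $B$ be the matrix whose rows are the decoding vectors of all destinations.

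**Source.** Let $W$ be the column vector of all message symbols, which are independent and uniform. The source draws $x$ uniformly from the solutions of
$$Bx=W. \tag{1}$$
Each destination then obtains its message by applying its own rows of $B$.

## IV. Achieved Secure Rate Region

The following lemma is proved in Appendix A.

**Lemma 1.** *Let $h^1,\dots,h^J\ge0$ satisfy $\sum_jh^j\le c$. Then $\mathcal R_k$ contains every $R\ge0$ such that*
$$R(\mathcal A)\le\sum_{j=1}^J\big(\mu_{h^j}(\mathcal I_{\mathcal A}\cup\mathcal Z)-\mu_{h^j}(\mathcal Z)\big) \tag{2}$$
*for all $\mathcal A\subseteq[m]$ and all $|\mathcal Z|\le k$.*

Each term in (2) is non-negative. If all entries of $h^j$ are at most $\lambda_j$, then $\mu_{h^j}(\mathcal Z)\le k\lambda_j$. In that case it suffices that
$$R(\mathcal A)\le\sum_{j=1}^J\big[\mu_{h^j}(\mathcal I_{\mathcal A})-k\lambda_j\big]^+,\quad\forall\mathcal A\subseteq[m]. \tag{3}$$
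Unlike time sharing, (3) does not require $R$ to be split into tuples that the layers support separately. Different sets $\mathcal A$ may rely on different layers.

### A. Secure Capacity of Tapered Networks

We call a network *tapered* if $c_e\ge c_{e'}$ whenever $\mathrm{head}(e)=\mathrm{tail}(e')$.

**Theorem 2.** *In a tapered network, $\mathcal R_k=\mathcal P_k$ for all $k$ and $m$.*

*Proof.* We use the single layer $h^1=c$. Fix $\mathcal A$ and $\mathcal Z=\{z_1,\dots,z_p\}$ with $p\le k$. Let $\mathcal C=\{e_1,e_2,\dots\}$ be a cut for $\mathcal I_{\mathcal A}\cup\mathcal Z$ of minimum capacity. List both sets in order of non-increasing capacity, and pad $\mathcal C$ with dummy edges of capacity zero if $|\mathcal C|<p$.

Let $\ell$ be the largest index with $c_{z_\ell}>c_{e_\ell}$, or $\ell=0$ if there is none. A path from $S$ that ends with $z_j$, $j\le\ell$, contains an edge of $\mathcal C$. Since the network is tapered, this edge has capacity at least $c_{z_j}\ge c_{z_\ell}>c_{e_\ell}$. It is therefore one of $e_1,\dots,e_{\ell-1}$.

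Hence $\{e_j:j<\ell\}\cup\{z_j:j>\ell\}$ is a cut for $\mathcal Z$. As $c_{z_j}\le c_{e_j}$ for $j>\ell$, we get $\mu_c(\mathcal Z)\le\sum_{j\le p}c_{e_j}$. Since $\mathcal C$ is also a cut for $\mathcal I_{\mathcal A}$,
$$\mu_c(\mathcal I_{\mathcal A}\cup\mathcal Z)-\mu_c(\mathcal Z)\ge c(\mathcal C\setminus\{e_1,\dots,e_p\})\ge M^{(k)}_{\mathcal A}.$$
Lemma 1 and Remark 2 complete the proof. ∎

Unit-capacity networks are tapered, whether separable or not. The conclusion also holds for the two-layer networks of [1] with arbitrary capacities. There, each relay has a single incoming edge, which comes from $S$. Capping the outgoing edges of each relay at the capacity of that edge makes the network tapered. It changes no feasible flow, and hence leaves $\mathcal P_k$ unchanged.

**Example.** A single increase in capacity can make the cut-set bound loose. Join $S$ to a relay by $t>k$ edges of capacity $1$, and join the relay to $D_1$ by $k+1$ edges of capacity $t$. Then $M^{(0)}_{\{1\}}=t$ and $M^{(k)}_{\{1\}}=t-k$.

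By secrecy and decodability, each edge of the second hop has entropy at least $nR_1$ given the other $k$. By the chain rule, these edges have joint entropy at least $(k+1)nR_1$. They are functions of the first hop, so
$$R_1\le t/(k+1). \tag{4}$$
The gap is therefore at least $(k+1)(1-k/t)$.

## V. Secure Capacity Bounds for $k=1$

From now on the capacities are arbitrary. For one wiretapped edge, the example above is asymptotically the worst case.

**Theorem 3.** *For every network and every $m$,*
$$\tfrac12\mathcal P_1\ \subseteq\ \mathcal P_1\cap\tfrac12\mathcal P_0\ \subseteq\ \mathcal R_1\ \subseteq\ \mathcal P_1 .$$
*For every $\alpha>\frac12$, there is a network in which $\mathcal R_1$ contains neither $\alpha\mathcal P_1$ nor $\mathcal P_1\cap\alpha\mathcal P_0$.*

**Outer Bound:** The last inclusion is Remark 2. The second statement follows from (4) with $k=1$ and $t$ large.

**Achievable Rate Region:** The first inclusion holds because $\mathcal P_1\subseteq\mathcal P_0$. For the second, fix $R\in\mathcal P_1\cap\frac12\mathcal P_0$. We lower the edge weights as far as two families of cut constraints allow, and show that no single edge then reveals too much.

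All node sets below are subsets of $\mathcal V\setminus\{S\}$. For such a set $\mathcal T$, let $\partial\mathcal T$ be the set of edges entering $\mathcal T$ from outside, and let $r(\mathcal T)=\sum_{i:D_i\in\mathcal T}R_i$. For weights $h$, define the *surplus*
$$s(\mathcal T)=h(\partial\mathcal T)-r(\mathcal T).$$
Consider the linear constraints
$$s(\mathcal T)\ge r(\mathcal T),\quad\forall\mathcal T, \tag{5}$$
$$s(\mathcal T)\ge h_g,\quad\forall\mathcal T,\ \forall g\in\partial\mathcal T. \tag{6}$$
The set $\partial\mathcal T$ is a cut for $\mathcal I_{\{i:D_i\in\mathcal T\}}$. Thus $h=c$ satisfies (5) because $2R\in\mathcal P_0$, and satisfies (6) because $R\in\mathcal P_1$. Among all $0\le h\le c$ that satisfy (5) and (6), fix one that minimizes $h(\mathcal E)$. We claim that
$$s(\mathcal U)\ge h_e\quad\text{whenever }\mathrm{tail}(e)\in\mathcal U. \tag{7}$$

Suppose that (7) fails for an edge $e$. Let $\mathcal U$ have minimum surplus among the sets that contain $\mathrm{tail}(e)$. Then
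$$0\le r(\mathcal U)\le s(\mathcal U)<h_e. \tag{8}$$
Since $h_e$ is positive and cannot be decreased, it appears in a tight constraint. So there is a set $\mathcal T$ with $e\in\partial\mathcal T$ such that either $s(\mathcal T)=r(\mathcal T)$, or $s(\mathcal T)=h_g$ for some $g\in\partial\mathcal T\setminus\{e\}$.

Let $\mathcal Q$ be the set of edges with one end in $\mathcal T\setminus\mathcal U$ and the other in $\mathcal U\setminus\mathcal T$. Counting each edge and each destination on both sides gives
$$s(\mathcal T)+s(\mathcal U)=s(\mathcal T\cup\mathcal U)+\sigma,\qquad \sigma:=s(\mathcal T\cap\mathcal U)+h(\mathcal Q). \tag{9}$$
Every edge of $\partial\mathcal T$ with its tail in $\mathcal U$ belongs either to $\partial(\mathcal T\cap\mathcal U)$ or to $\mathcal Q$. Apply this to $e$. Using (6) and the non-negativity of surpluses, we obtain $\sigma\ge h_e>s(\mathcal U)$. By (9),
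$$s(\mathcal T\cup\mathcal U)<s(\mathcal T). \tag{10}$$

**Case 1:** $s(\mathcal T)=r(\mathcal T)$. Then (5) gives $s(\mathcal T\cup\mathcal U)\ge r(\mathcal T\cup\mathcal U)\ge r(\mathcal T)=s(\mathcal T)$, which contradicts (10).

**Case 2:** $s(\mathcal T)=h_g$ with $g\in\partial\mathcal T\setminus\{e\}$. By the choice of $\mathcal U$, we have $s(\mathcal T\cup\mathcal U)\ge s(\mathcal U)$. Hence (9) gives $\sigma\le h_g$.

By (6) and (10), $g\notin\partial(\mathcal T\cup\mathcal U)$, so $\mathrm{tail}(g)\in\mathcal U$. Thus each of $e$ and $g$ belongs to $\partial(\mathcal T\cap\mathcal U)$ or to $\mathcal Q$. If at least one of them is in $\mathcal Q$, then (5) and (6) give $\sigma\ge h_e+h_g>h_g$. If both are in $\partial(\mathcal T\cap\mathcal U)$, then (8) gives
$$\sigma\ge h_e+h_g-r(\mathcal T\cap\mathcal U)\ge h_e+h_g-r(\mathcal U)>h_g.$$
Both alternatives contradict $\sigma\le h_g$. This proves (7).

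We now apply Lemma 1 with the single layer $h$. Let $\mathcal C$ be a cut for $\mathcal I_{\mathcal A}\cup\mathcal Z$, and let $\mathcal T$ be the set of nodes that cannot be reached from $S$ once $\mathcal C$ is deleted. Then $\partial\mathcal T\subseteq\mathcal C$ and $r(\mathcal T)\ge R(\mathcal A)$. For $\mathcal Z=\emptyset$, condition (2) follows from $s(\mathcal T)\ge0$. For $\mathcal Z=\{e\}$ there are two possibilities.

- If $e\in\partial\mathcal T$ or $\mathrm{tail}(e)\in\mathcal T$, then (6) or (7) gives $h(\mathcal C)\ge h(\partial\mathcal T)\ge R(\mathcal A)+h_e$.
- Otherwise, $\mathrm{tail}(e)$ is reachable, which forces $e\in\mathcal C\setminus\partial\mathcal T$. Then $h(\mathcal C)\ge h(\partial\mathcal T)+h_e\ge R(\mathcal A)+h_e$.

Since $\mu_h(\{e\})\le h_e$, condition (2) holds, and $R\in\mathcal R_1$. ∎

## VI. Secure Capacity Bounds for Arbitrary $k$

The next two theorems determine the order of the worst-case gap for every fixed $k\ge2$.

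**Theorem 4.** *For every network with $N$ edges, and for all $k$ and $m$,*
$$\frac{1}{(k+2)\log_2(4N)}\,\mathcal P_k\ \subseteq\ \mathcal R_k\ \subseteq\ \mathcal P_k .$$

**Theorem 5.** *For all integers $k\ge2$ and $d\ge1$, there is a network with fewer than $5(2k-2)^d$ edges in which the maximum sum rate over $\mathcal P_k$ is positive and at least $kd/4$ times the maximum sum rate over $\mathcal R_k$. In particular, its gap is at least $kd/4$.*

### A. Proof of Theorem 4

We use one layer for each scale. Let $L=\log_2(4N)$. For each $\lambda\in\{2^j:j\in\mathbb Z\}$, define
$$g^\lambda_e=\begin{cases}\min\{c_e,\lambda\}&\text{if }c_e\ge\lambda/N,\\ 0&\text{otherwise,}\end{cases}\qquad h^\lambda=g^\lambda/L.$$
Truncating at $\lambda$ limits what one tap reveals about the layer. Leaving out the very small edges limits the total load on each edge.

**The layers fit in the network.** Fix $e$, and write $c_e=2^y\lambda_0$, where $\lambda_0$ is a power of two and $0\le y<1$. The scales $\lambda\le\lambda_0$ contribute $2\lambda_0=2^{1-y}c_e$ to $\sum_\lambda g^\lambda_e$. There are at most $y+\log_2N$ scales in $(\lambda_0,Nc_e]$, and each contributes $c_e$. Larger scales contribute nothing. By convexity, $2^{1-y}+y\le2$ on $[0,1]$. Therefore $\sum_\lambda g^\lambda_e\le Lc_e$, that is, $\sum_\lambda h^\lambda\le c$.

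**Every sufficiently small scale contributes.** Fix $\mathcal A$ with $M^{(k)}_{\mathcal A}>0$, and let $a=M^{(k)}_{\mathcal A}/(k+2)$. We show that
$$\mu_{g^\lambda}(\mathcal I_{\mathcal A})\ge(k+1)\lambda\quad\text{for every scale }\lambda\le a. \tag{11}$$
Let $\mathcal C$ be a cut for $\mathcal I_{\mathcal A}$.

- **Case 1:** At least $k+1$ edges of $\mathcal C$ have capacity at least $\lambda$. Each of them has weight $\lambda$, so $g^\lambda(\mathcal C)\ge(k+1)\lambda$.
- **Case 2:** At most $k$ edges of $\mathcal C$ have capacity at least $\lambda$. The remaining edges have total capacity at least $M^{(k)}_{\mathcal A}\ge(k+2)\lambda$. They satisfy $g^\lambda_e=c_e$, except for those with $c_e<\lambda/N$, whose total capacity is less than $\lambda$. Again $g^\lambda(\mathcal C)\ge(k+1)\lambda$.

The entries of $h^\lambda$ are at most $\lambda/L$. By (11), each scale $\lambda\le a$ contributes at least $\lambda/L$ to the right side of (3). The largest such scale exceeds $a/2$, so these scales sum to strictly more than $a$. Finitely many of them therefore already sum to at least $a$.

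Since there are finitely many sets $\mathcal A$, one finite collection of layers makes the right side of (3) at least $M^{(k)}_{\mathcal A}/((k+2)L)$ for all $\mathcal A$. Lemma 1 and Remark 2 now give Theorem 4. ∎

**Remark 3.** For equal rates, the loss can be bounded in terms of $m$ instead of $N$. Let $(\rho,\dots,\rho)\in\mathcal P_k$ and $J=1+\lfloor\log_2m\rfloor$. Use the layers $\min\{c_e,\lambda_j\}/J$, where $\lambda_j=2^j\rho/(k+1)$ and $0\le j<J$. No edge is left out, so the two cases above show that layer $j$ contributes at least $\lambda_j/J$ to (3) whenever $2^j\le|\mathcal A|$. These powers of two sum to at least $|\mathcal A|$. Hence the common rate $\rho/((k+1)J)$ is securely achievable.

### B. Proof of Theorem 5

**The network.** Let $b=2k-2$. The relays form a complete $b$-ary tree with $d$ levels, directed toward its root. Level $j\in[d]$ has $b^{d-j}$ relays.

- Each relay of level $j$ has $b$ incoming *tree edges* of capacity $b^{j-1}$. They come from $S$ if $j=1$, and from its $b$ children otherwise.
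- Each relay $w$ of level $j$ has its own destination $D_w$. This destination receives one *direct edge* from $S$ and $k$ parallel *exit edges* from $w$, all of capacity $b^j$.

There are $(b^d-1)/(b-1)$ relays, and each accounts for $b+k+1$ edges. Thus
$$N=\frac{3k-1}{2k-3}\,(b^d-1)<5b^d.$$
The cut-set bound lets the destinations share the tree, since at most $k$ direct edges are removed at a time. We will see that secrecy instead charges the tree for all destinations at once.

**A point of the cut-set region.** Let $R_w=b^j/2$ for every relay $w$ of level $j$. The sum rate is $db^d/2$. To prove $R\in\mathcal P_k$, we give, for each $|\mathcal Z|\le k$, a flow that avoids $\mathcal Z$ and delivers $R_w$ to every $D_w$ simultaneously. Such a flow implies $c(\mathcal C\setminus\mathcal Z)\ge R(\mathcal A)$ for every cut $\mathcal C$ for $\mathcal I_{\mathcal A}$.

Call $w$ *active* if the direct edge of $D_w$ is in $\mathcal Z$. The destinations of the other relays use their direct edges.

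A *branch* of $w$ consists of one tree edge entering $w$, all tree edges upstream of that edge, and all edges entering the destinations of the relays upstream of it. The $b$ branches of $w$ are disjoint, and none contains an edge entering $D_w$.

If $w$ is active, at most $k-1$ other edges are in $\mathcal Z$. Hence at least $b-(k-1)=b/2$ branches of $w$ avoid $\mathcal Z$, and so does at least one exit edge of $w$. Saturating the tree edges of $b/2$ such branches brings $b^j/2$ to $w$, and this flow continues to $D_w$ on the exit edge.

A branch that avoids $\mathcal Z$ has no active relay upstream of its last tree edge. The branches used by different active relays are therefore disjoint, and the flow is feasible.

**Outer bound on the secure sum rate.** Take any code as in Definition 1, and fix a relay $w$. Let $P$ be the symbol on the direct edge of $D_w$, and let $Y_1,\dots,Y_k$ be the symbols on the exit edges. Let $U$ be the symbol on the tree edge leaving $w$, or a constant if $w$ is the root. Put
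$$\eta_i=H(Y_i\mid P,U,Y_1,\dots,Y_{i-1}).$$
For $i<i'$, the eavesdropper can observe $P$, $U$ and the $k-2$ symbols $Y_{[k]\setminus\{i,i'\}}$. Secrecy and decodability give
$$nR_w\le H\big(Y_i,Y_{i'}\mid P,U,Y_{[k]\setminus\{i,i'\}}\big)\le\eta_i+\eta_{i'},$$
where the last step uses the chain rule and drops conditioning. Averaging over all pairs yields
$$H(Y_{[k]}\mid P,U)=\sum_{i=1}^k\eta_i\ge\tfrac k2\,nR_w.$$
Since $U$ and $Y_{[k]}$ are functions of the symbols entering $w$,
$$\sum_{e:\,\mathrm{head}(e)=w}H(X_e)\ \ge\ H(U,Y_{[k]})\ \ge\ H(U)+\tfrac k2\,nR_w. \tag{12}$$
Now add (12) over all relays. Each tree edge between two relays appears once on each side and cancels. Only the $b^d$ unit-capacity tree edges leaving $S$ remain on the left. Hence
$$\sum_wR_w\le\frac{2b^d}{k}.$$
The ratio of $db^d/2$ to this bound is $kd/4$, which proves Theorem 5. ∎

**Remark 4.** The logarithmic loss persists if every relay has unlimited independent randomness. Appendix B shows that the ratio in this network is then still at least $d/2$.

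## Appendix A: Proof of Lemma 1

We use two standard facts.

- A nonzero polynomial over $\mathbb F$ of total degree less than $|\mathbb F|$ takes a nonzero value at some point.
- (Rado [11].) Let $V_1,\dots,V_m$ be subspaces of a finite-dimensional vector space, and let $R_1,\dots,R_m$ be non-negative integers. One can select $R_i$ vectors from each $V_i$ so that all selected vectors are linearly independent if and only if $R(\mathcal A)\le\dim\sum_{i\in\mathcal A}V_i$ for all $\mathcal A\subseteq[m]$.

Assume first that all weights and rates are integers.

**1) Coding coefficients.** Fix a layer $j$ and an edge set $\mathcal F$. The layer-$j$ symbols on $\mathcal F$ are determined by those on any cut for $\mathcal F$. Their rank is therefore at most $\mu_{h^j}(\mathcal F)$.

For the reverse inequality, redirect all edges of $\mathcal F$ to a new sink. An edge set separates $S$ from this sink exactly when it is a cut for $\mathcal F$, because any path ending in $\mathcal F$ can be stopped at its first edge in $\mathcal F$. By the integral max-flow min-cut theorem, layer $j$ contains $\mu_{h^j}(\mathcal F)$ link-disjoint paths from $S$ that end with links of $\mathcal F$. Forwarding along these paths places that many distinct coordinates of $x$ on $\mathcal F$.

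Thus some minor of order $\mu_{h^j}(\mathcal F)$ is a nonzero polynomial over $\mathbb F_q$ in the coding coefficients. Take the product of these polynomials over all $j$ and $\mathcal F$. For large $\mathbb F$, choose coefficients at which the product is nonzero. Different layers use disjoint coordinates of $x$, so
$$\dim V_{\mathcal F}=\sum_j\mu_{h^j}(\mathcal F),\quad\forall\mathcal F\subseteq\mathcal E. \tag{13}$$

**2) Decoding vectors.** Fix $\mathcal Z$ with $|\mathcal Z|\le k$. Modulo $V_{\mathcal Z}$, the spaces $V_{\mathcal I_{\{i\}}}$, $i\in\mathcal A$, span a space of dimension $\dim V_{\mathcal I_{\mathcal A}\cup\mathcal Z}-\dim V_{\mathcal Z}$. By (2) and (13), this is at least $R(\mathcal A)$. Rado's theorem gives a choice of $B$ whose rows are independent modulo $V_{\mathcal Z}$.

To make one choice work for every $\mathcal Z$, write each decoding vector of $D_i$ as a combination of the rows of $G_{\mathcal I_{\{i\}}}$ with indeterminate coefficients. For each $\mathcal Z$, independence modulo $V_{\mathcal Z}$ is guaranteed by the non-vanishing of a minor, which is a nonzero polynomial of degree at most $R([m])$. If $|\mathbb F|>2^NR([m])$, the product of these minors takes a nonzero value. Fix the corresponding $B$.

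**3) Secrecy.** The matrix $B$ has full row rank. Hence (1) is solvable for every $W$, and $x$ is uniform. The row space of $B$ meets $V_{\mathcal Z}$ only in zero, so the ranks of $B$ and $G_{\mathcal Z}$ add. It follows that $W=Bx$ and $X_{\mathcal Z}=G_{\mathcal Z}x$ are independent.

**4) Real weights and rates.** For a positive integer $n$, replace $h^j$ by $\lfloor nh^j\rfloor$ and $R_i$ by $[\lfloor nR_i\rfloor-JN]^+$. For every $\mathcal F$,
$$n\mu_{h^j}(\mathcal F)-N\le\mu_{\lfloor nh^j\rfloor}(\mathcal F)\le n\mu_{h^j}(\mathcal F).$$
The new right side of (2) is thus at least $[nR(\mathcal A)-JN]^+$, and the new left side is at most this quantity. Steps 1–3 give a code over some field $\mathbb F_{q^\nu}$. It sends
$$\nu\sum_j\lfloor nh^j_e\rfloor\le\lfloor n\nu c_e\rfloor$$
symbols of $\mathbb F_q$ on edge $e$, so it is a code of length $n\nu$. Its rates tend to $R$ as $n\to\infty$. ∎

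## Appendix B: Randomness at the Relays

Consider the network of Theorem 5, and give each relay independent private randomness. Let $\Xi=(W,\Theta)$ be everything that the source knows, and use the notation of Section VI-B.

Since $k\ge2$, the message $W_w$ is independent of $(P,U)$. It is determined by $(P,Y_{[k]})$, and both $W_w$ and $P$ are functions of $\Xi$. Therefore
$$nR_w=I(W_w;Y_{[k]}\mid P,U)\le I(\Xi;Y_{[k]}\mid P,U)\le I(\Xi;Y_{[k]}\mid U).$$
Given $\Xi$, the symbols entering $w$ depend on the randomness of disjoint sets of relays, so they are conditionally independent. Together with the data processing inequality, this gives
$$I(\Xi;U)+nR_w\le I(\Xi;U,Y_{[k]})\le\sum_{e:\,\mathrm{head}(e)=w}I(\Xi;X_e).$$
Adding over all relays, the tree edges between relays cancel as in Section VI-B. We obtain $\sum_wR_w\le b^d$, whereas $\mathcal P_k$ contains a tuple with sum rate $db^d/2$. ∎
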